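# CONTINUOUS PROJECTIVELY INVARIANT SOLUTIONS OF HILBERT'S FOURTH PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Lagarias showed that the trajectories of the infinitesimal form of Karmarkar's algorithm are shortest curves for a pullback of the Hilbert metric of the polar polytope. He remarked that any other projectively invariant metric with straight shortest curves would also serve. We prove that there is no other, provided the metric varies continuously with the polytope.

Precisely, let $n\ge2$, and assign to each $n$-dimensional polytope a metric on its interior. Suppose these metrics are additive along line segments, invariant under projective transformations, and jointly continuous in the polytope and the two points. Then they are a constant multiple of the Hilbert metric. The same holds for convex bodies, and for every family of polytopes that is closed under projective images and their limits and contains a polytope other than a simplex. If symmetry is not required, the solutions are nonnegative combinations of the Funk metric and its reverse, up to a term $f(y)-f(x)$.

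The proof rests on a rigidity property of a single polytope of dimension at least two: a continuous metric that is additive along segments and asymptotic to the Hilbert metric at the boundary equals the Hilbert metric.

## 1. Introduction

This paper determines the continuous, projectively invariant metrics on polytopes for which line segments are shortest curves. The question comes from the geometry of Karmarkar's linear programming algorithm [Ka].

Let $\mathsf H$ be a set of affine constraints $\ell_j(x)\ge0$, $1\le j\le m$, on $\mathbf R^n$. Assume that its feasible polytope $P_{\mathsf H}$ is bounded and that all $\ell_j(0)>0$. Lagarias [L] introduced the *projective Legendre transform*

$$\psi_{\mathsf H}(x)=\frac{\phi_{\mathsf H}(x)}{m+\langle\phi_{\mathsf H}(x),x\rangle},\qquad \phi_{\mathsf H}(x)=-\sum_{j=1}^m\frac{\nabla \ell_j}{\ell_j(x)} .$$

It maps $\operatorname{Int}(P_{\mathsf H})$ bijectively onto the interior of the polar polytope $P_{\mathsf H}^\circ$, and it carries the projective scaling trajectories, or *$P$-trajectories*, to line segments. So the $P$-trajectories are shortest curves for

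$$d_{\mathsf H}(x,y)=h_{P^\circ_{\mathsf H}}(\psi_{\mathsf H}(x),\psi_{\mathsf H}(y)).\tag{1.1}$$

Here the *Funk metric* $F_P$ and the *Hilbert metric* $h_P$ of a polytope $P$ with constraints $\ell_j\geq0$ are

$$F_P(x,y)=\log\max_j\frac{\ell_j(x)}{\ell_j(y)},\qquad h_P(x,y)=F_P(x,y)+F_P(y,x).$$

Lagarias proposed $d_{\mathsf H}$ as a measure of the progress of interior-point methods. He noted in [L, §7] that $h$ could be replaced in (1.1) by any projectively invariant metric for which segments are shortest. We ask which metrics these are.

Consider a rule assigning to each $n$-dimensional polytope $P$ a metric $d_P$ on $\operatorname{Int}(P)$, subject to three conditions.

**(A)** *Additivity.* $d_P(x,z)=d_P(x,y)+d_P(y,z)$ whenever $y$ lies on the segment $[x,z]$.

**(I)** *Invariance.* $d_{\Phi(P)}(\Phi x,\Phi y)=d_P(x,y)$ for each projective transformation $\Phi$ that is *admissible* for $P$, meaning that it sends no point of $P$ to infinity.

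**(C)** *Continuity.* If $P_i\to P$ in the Hausdorff metric, and $x_i\to x$, $y_i\to y$ with $x,y\in\operatorname{Int}(P)$, then $d_{P_i}(x_i,y_i)\to d_P(x,y)$.

Finding the metrics that satisfy (A) on one domain is Hilbert's fourth problem. It has an infinite-dimensional set of solutions, see [Pa]. Our main result, proved in §6, is that *for $n\ge2$ conditions* (A), (I) *and* (C) *force*

$$d_P=c\,h_P,\tag{1.2}$$

*with a constant $c$ independent of $P$.* We assume no differentiability, completeness, or monotonicity under inclusion. The distance $d_P(x,y)$ is allowed to depend on all of $P$, and it is part of the conclusion that it depends only on the chord through $x$ and $y$. By approximation, the same conditions characterize the Hilbert metric on convex bodies.

The rule need not be defined on all polytopes. It suffices to have it on the admissible images of one polytope other than a simplex, together with their full-dimensional limits. Hence for fixed $n\geq2$ and $m\ge n+2$, Lagarias's construction with a continuous rule yields only the multiples of $d_{\mathsf H}$.

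We also treat distances that satisfy the triangle inequality but need not be symmetric. Under the same hypotheses we obtain

$$d_P(x,y)=a\,F_P(y,x)+b\,F_P(x,y)+f_P(y)-f_P(x),\tag{1.3}$$

with constants $a,b\ge0$ independent of $P$. Every such pair $(a,b)$ occurs.

The central step, in §5, uses no invariance. It shows that a continuous metric satisfying (A) on a single polytope of dimension at least two equals $h_P$ as soon as it is asymptotic to $h_P$ at the boundary. This fails for every strictly convex body.

The earlier characterizations of the Hilbert metric known to us use hypotheses of other kinds. Funk and Berwald characterized it among complete, smooth, strongly convex Finsler metrics with straight geodesics by its constant negative curvature, see [T, Theorem 12.1]. Kobayashi [Ko] and Kohlberg and Pratt [KP] used contraction under projective or positive linear maps. From invariance and continuity alone, Benzécri's compactness theorem [Be] shows that a Finsler metric lies between two constant multiples of the Hilbert metric. Our result says that under (A) it is exactly a multiple.

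The argument of §5 was suggested by integral geometry. In the plane a continuous metric satisfying (A) is given by a measure on lines [Am, Al]. For the Hilbert metric of a polygon this measure is carried by the lines through the vertices [Al, Sc]. Now the behavior of a metric near a vertex fixes the mass of the lines through that vertex, and its behavior near an edge fixes the total mass of the lines ending in an interval of that edge. Under our hypotheses the lines through vertices exhaust this total, so there are no others. We carry out this count directly with Busemann functions, which also covers nonsymmetric distances.

We borrow two further ideas. The degeneration of a convex set at a face goes back to Benzécri [Be]. The distance $\sigma$ of §3 is a version of the detour metric, which Lemmens and Walsh [LW] computed for Hilbert geometries.

The paper is arranged as follows. §2 translates the problem to cones and describes their degenerations. §3 collects lemmas on pyramids and simplices. §4 shows how a polytope other than a simplex restricts the distance on the simplex. §5 proves boundary rigidity, and §6 proves the classification. §7 returns to $P$-trajectories and shows that the hypotheses are needed.

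## 2. Cones, chordal distances, and degenerations

**A. Polytopes and cones.** Put $N=n+1$ and $\mathbf R_+=(0,\infty)$. A *cone* in a real vector space $V$ is a nonempty set

$$K=\{x\in V:\ \ell_j(x)>0,\ 1\le j\le m\},$$

where the linear forms $\ell_j$ span $V^*$. Faces are taken relatively open.

An $n$-dimensional polytope $P$ gives the $N$-dimensional cone $K_P=\{t(1,x):t>0,\ x\in\operatorname{Int}(P)\}$, and every cone is linearly isomorphic to one of these. The admissible projective transformations carrying $P$ to $P'$ are those induced by linear isomorphisms $K_P\to K_{P'}$. Simplices correspond to *orthants*, that is, cones isomorphic to $\mathbf R_+^N$.

For $x\in K$ and nonzero $z\in\overline K$ put

$$M(z/x)=\max_j\ \ell_j(z)/\ell_j(x).$$

Then $h_K(x,y)=\log M(y/x)+\log M(x/y)$. If $y=x+z$ and $\mu=M(z/x)$, then $M(y/x)=1+\mu$ and $M(z/y)=\mu/(1+\mu)$. Thus

$$M(z/x)=M(z/y)\,M(y/x)\qquad\text{for } y=x+z.\tag{2.1}$$

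**B. Chordal distances.** We say that $y$ is *between* $x$ and $z$ if it is a nonnegative combination of them. A *chordal distance* on $K$ is a continuous function $d\colon K\times K\to\mathbf R$, unchanged by positive scaling of either argument, such that

$$d(x,z)\le d(x,y)+d(y,z),$$

with equality when $y$ is between $x$ and $z$. In particular $d(x,x)=0$. We assume neither symmetry nor positivity. The *reverse* $d^\vee(x,y)=d(y,x)$ is also a chordal distance.

We say that $d$ has *type* $(a,b)$ if

$$e(x,y)=d(x,y)-a\log M(y/x)-b\log M(x/y)\tag{2.2}$$

has the form $f(y)-f(x)$. Equivalently,

$$e(x,y)+e(y,z)=e(x,z)\qquad\text{for all }x,y,z\in K.\tag{2.3}$$

On a polytope this gives (1.3). Averaging $d$ with $d^\vee$ shows that

$$d=\tfrac12(a+b)\,h_K\qquad\text{if $d$ is symmetric and of type $(a,b)$.}\tag{2.4}$$

**C. Invariant systems.** A nonempty family of $n$-dimensional polytopes is *closed* if, for each member $P$, it contains every $n$-dimensional polytope that is a limit of admissible projective images of $P$. Examples are all polytopes, those with at most $m$ facets, and those with at most $m$ vertices.

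An *invariant system* on a closed family assigns a chordal distance to each member so that (I) and (C) hold. We require (C) only when the $P_i$ are all projectively equivalent. The Hilbert metrics form an invariant system.

We regard a closed family as a class $\mathcal K$ of $N$-dimensional cones. Then (I) says that linear isomorphisms preserve the distances $d_K$. Convergence of polytopes corresponds to Hausdorff convergence of the closed cones within the unit ball. It holds whenever the forms defining $K_i$ converge to forms defining a cone $K$, and it is preserved by taking the product with a fixed cone.

**D. Degeneration at a face.** Let $G$ be a nonzero proper face of $K$, with linear span $W$. Write $\bar x$ for the image of $x$ in $V/W$. The forms $\ell_j$ that vanish on $W$ define a cone $K/G$ in $V/W$. It is isomorphic to $\mathbf R_+$ if $G$ is a facet, and to $\mathbf R_+^2$ if $G$ has codimension two.

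**Lemma 2.1.** *The cone $G\times K/G$ is a limit of cones isomorphic to $K$. If $d$ is an invariant system on a closed family containing $K$, then*

$$\lim_{t\to0^+}d_K(p+tx,\,q+ty)=d_{G\times K/G}\big((p,\bar x),(q,\bar y)\big)$$

*for all $p,q\in G$ and all $x,y\in V$ with $\bar x,\bar y\in K/G$.*

*Proof.* Choose a projection $\pi\colon V\to W$ and put $g_t(z)=(\pi z,\bar z/t)$. Its inverse is $(w,u)\mapsto w+t\iota(u)$, where $\iota$ identifies $V/W$ with $\ker\pi$.

A form $\ell_j$ vanishing on $W$ gives the constraint $\ell_j(u)>0$ for $g_tK$. Any other form gives $\ell_j(w)+t\ell_j(\iota u)>0$, which tends to $\ell_j(w)>0$. The limiting constraints define $G\times K/G$. Since $g_t(p+tx)\to(p,\bar x)$, the formula follows from (I) and (C). $\square$

We say that $K$ *degenerates* to $K'$ if $K'$ is reached from $K$ by finitely many steps, each taking a limit of isomorphic copies.

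**Lemma 2.2.** *Every $N$-dimensional cone degenerates to $\mathbf R_+^N$. If it is not an orthant, it also degenerates to $S\times\mathbf R_+^{N-3}$, where $S$ is the cone over a polygon with at least four sides.*

*Proof.* Applied to a facet or an extreme ray, Lemma 2.1 degenerates $K_P$ to $K'\times\mathbf R_+$. Here $K'$ is the cone over any chosen facet or vertex figure of $P$. The first claim follows by induction.

The second is trivial for $N\le3$. It follows by induction once we know that for $n\ge3$ a polytope whose facets and vertex figures are all simplices is a simplex. In such a polytope each vertex has exactly $n$ neighbors. Any two of these lie on a common facet, and so are adjacent. A vertex and its neighbors therefore form a connected component of the edge graph, which is the whole graph. $\square$

## 3. Chordal distances on pyramids and simplices

A cone $G\times\mathbf R_+$ corresponds to a pyramid with base $G$. It has the automorphisms $\gamma_s(p,t)=(p,st)$ for $s>0$. We first show that a distance invariant under these induces a distance on the base.

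**Lemma 3.1.** *Let $d$ be a chordal distance on $G\times\mathbf R_+$ that is invariant under all $\gamma_s$. There are a constant $\lambda$ and a function $\beta$ on $G\times G$, with $\beta(q,q)=0$, such that*

$$d\big((q,s),(p,t)\big)=\beta(q,p)+\lambda\log(s/t)\qquad\text{whenever } p/t-q/s\in G.\tag{3.1}$$

*The function $\sigma(p,q)=\beta(p,q)+\beta(q,p)$ is a symmetric chordal distance on $G$.*

*Proof.* The orbits of the group $\{\gamma_s\}$ lie on lines. Additivity, invariance and continuity therefore give $d(x,\gamma_sx)=\lambda(x)\log(1/s)$ for $0<s\le1$. We also have

$$d(x,\gamma_sx)\le d(x,y)+d(y,\gamma_sy)+d(y,x).$$

Letting $s\to0$ gives $\lambda(x)\le\lambda(y)$ for all $x,y$, so $\lambda$ is constant.

Let $x=(q,1)$ and $y=(p,t)$, and suppose $r=p-tq\in G$. Put $z_\varepsilon=(r,0)+\varepsilon x$, so that $y=z_t$. For $0<\varepsilon<t$ and $0<s\le1$ the points $x,y,z_\varepsilon,z_{s\varepsilon}$ are projectively collinear, in that order. Hence

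$$d(x,y)+d(y,z_\varepsilon)+d(z_\varepsilon,z_{s\varepsilon})\le d(x,\gamma_sy)+d(\gamma_sy,\gamma_sz_\varepsilon)+d(\gamma_sz_\varepsilon,z_{s\varepsilon}).$$

The middle terms cancel. In the last terms apply $\gamma_{1/\varepsilon}$ and let $\varepsilon\to0$. The image of $z_\varepsilon$ tends to $(r,1)$, and the images of $z_{s\varepsilon}$ and $\gamma_sz_\varepsilon$ both tend to $(r,s)$. We obtain

$$d(x,y)+\lambda\log(1/s)\le d(x,\gamma_sy).$$

The opposite inequality is the triangle inequality. Thus $d((q,1),(p,t))+\lambda\log t$ is constant on the interval of $t>0$ where $p-tq\in G$. Calling this constant $\beta(q,p)$ gives (3.1) and $\beta(q,q)=0$.

For all sufficiently small $t$ we now have

$$\sigma(p,q)=d\big((q,1),(p,t)\big)+d\big((p,1),(q,t)\big)-2d\big((q,1),(q,t)\big).\tag{3.2}$$

The same $t$ works for nearby $p$ and $q$, so $\sigma$ is continuous. Scale invariance of $d$ gives $\beta(q,cp)=\beta(q,p)+\lambda\log c$ and $\beta(cq,p)=\beta(q,p)-\lambda\log c$. So $\sigma$ is scale invariant.

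For $p,q,r\in G$, the triangle inequality for $(q,1),(p,t),(r,t^2)$ with $t$ small gives $\beta(q,r)\le\beta(q,p)+\beta(p,r)$. If $p=q+r$, use instead the points $(q,1),(p,1+t),(r,t)$. The second is between the other two, and (3.1) applies to all three pairs once $r-tq\in G$. This gives equality. Adding the relations with $q$ and $r$ exchanged shows that $\sigma$ is chordal. $\square$

In logarithmic coordinates the Hilbert metric of a simplex comes from a norm, see [Ha]. We need a similar description of the other invariant distances on an orthant. For $x,y\in\mathbf R^k_+$ put $u_i=\log(y_i/x_i)$, and let $u_{(1)}\ge\dots\ge u_{(k)}$ be the decreasing rearrangement of $u$.

**Lemma 3.2.** *Let $d$ be a chordal distance on $\mathbf R_+^k$ that is invariant under positive diagonal matrices. Then $d(x,y)=\nu(u)$, where $\nu$ is linear on each closed region in which the order of the $u_i$ is fixed. If $d$ is also invariant under permutations, then*

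$$\nu(u)=\sum_{i=1}^k w_iu_{(i)},\qquad w_1\ge\dots\ge w_k,\qquad \sum_{i=1}^k w_i=0.\tag{3.3}$$

*Proof.* By invariance $d$ is a function $\nu$ of $u$. We prove linearity by induction on $k$, the case $k=1$ being trivial. After relabeling, consider the region $u_1\ge\dots\ge u_k$. For $G=\mathbf R_+^{k-1}$ the condition in (3.1) says that $u_k<\min_{i<k}u_i$. So by continuity

$$\nu(u)=\nu(u_1,\dots,u_{k-1},u_{k-1})+\lambda(u_{k-1}-u_k).$$

The first term is linear on the region, by the induction hypothesis applied to the restriction of $d$ to $\{x_{k-1}=x_k\}$.

With permutation invariance we get $\nu=\sum w_iu_{(i)}$, and scale invariance gives $\sum w_i=0$. Finally apply $\nu(u+u')\le\nu(u)+\nu(u')$ to the indicator vectors of two $i$-element sets sharing $i-1$ elements. This gives $w_{i+1}\le w_i$. $\square$

By Lemma 2.2 every closed family contains $\mathbf R_+^N$. So an invariant system has a function $\nu$ of the form (3.3), with *weights* $w_1,\dots,w_N$. This function also governs the system near faces of codimension two.

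**Lemma 3.3.** *Let $d$ be an invariant system on a closed family containing $\mathbf R_+^2\times G$. For $x,y\in\mathbf R_+^2$ and $v\in G$,*

$$d_{\mathbf R_+^2\times G}\big((x,v),(y,v)\big)=\nu(u_1,u_2,0,\dots,0).$$

*Proof.* Lemma 3.2 applies to the restriction of $d$ to $\mathbf R_+^2\times\mathbf R_+v$. So the left side is a positively homogeneous function $\nu_v(u_1,u_2)$. By the triangle inequality and invariance,

$$|\nu_v-\nu_{v'}|\le d\big((\mathbf 1,v),(\mathbf 1,v')\big)+d\big((\mathbf 1,v'),(\mathbf 1,v)\big),$$

where $\mathbf 1$ is the vector of ones. A bounded positively homogeneous function vanishes, so $\nu_v$ depends only on $G$. By (I) and (C) it is unchanged when $G$ degenerates. By Lemma 2.2 we may therefore take $G$ to be an orthant, and then the formula is the definition of $\nu$. $\square$

## 4. The effect of a diagonal on the weights

A polygon with at least four sides has a chord joining two vertices. Comparing the two ends of such a chord eliminates all but two of the parameters in (3.3).

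**Theorem 4.1.** *Let $d$ be an invariant system on a closed family that contains a polytope other than a simplex. Then $w_2=\dots=w_{N-1}$. Consequently there are $a,b\ge0$ and $\kappa\in\mathbf R$ with*

$$\nu(u)=a\max_i u_i-b\min_i u_i+\kappa\sum_i u_i.\tag{4.1}$$

*Proof.* We have $N\ge3$, and the first claim is empty for $N=3$. Let $N\ge4$. By Lemma 2.2 the family contains $K=S\times\mathbf R_+^{N-3}$, where $S$ has two nonadjacent extreme rays, spanned by $v$ and $v'$. Put $p=(v,\mathbf 1)$ and $q=(v',\mathbf 1)$. For $0<t<1/2$ the points

$$x_0=p+tq,\qquad x_1=p+2tq,\qquad x_2=q+2tp,\qquad x_3=q+tp$$

lie in $K$ and are projectively collinear, in that order.

Let $\gamma$ be the automorphism of $K$ that doubles the last $N-3$ coordinates. Compare the straight path from $x_0$ to $x_3$ with the path through $\gamma x_1$ and $\gamma x_2$. Their middle pieces have equal length, so

$$d(x_0,x_1)+d(x_2,x_3)\le d(x_0,\gamma x_1)+d(\gamma x_2,x_3).\tag{4.2}$$

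The face containing $p$ is $G=\mathbf R_+v\times\mathbf R_+^{N-3}$, and $G\times K/G$ is an orthant. In the limit of Lemma 2.1, passing from $x_0$ to $x_1$ doubles the two coordinates of $K/G$. Passing from $x_0$ to $\gamma x_1$ doubles every coordinate except that of $v$. At $q$ the two steps in (4.2) likewise halve $2$ and $N-1$ coordinates, respectively.

Let $t\to0$ in (4.2) and divide by $\log2$. Using $\sum w_i=0$ we obtain

$$(w_1+w_2)-(w_{N-1}+w_N)\le -w_N+w_1 .$$

Thus $w_2\le w_{N-1}$. The weights are nonincreasing, so the first claim follows. For (4.1) take $\kappa=w_2$, $a=w_1-\kappa$ and $b=\kappa-w_N$. $\square$

## 5. Boundary rigidity

In this section no invariance is assumed. Let $Q$ be a three-dimensional cone. We picture it as an open polygon, and call its two-dimensional faces *edges* and its one-dimensional faces *vertices*. Edges do not contain their endpoints. All limits in $t$ are taken as $t\to0^+$.

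A chordal distance $d$ on $Q$ has *boundary constant* $a\ge0$ if the following two conditions hold.

**(E)** For each edge $E$, with defining form $\ell$, there is a function $\hat d$ such that

$$\lim d(p+tx,q+ty)=\hat d\big((p,\ell(x)),(q,\ell(y))\big)\qquad\text{for } p,q\in E,\ \ x,y\in Q.$$

Moreover, for given $p,q\in E$ and all large $R$,

$$\big[\hat d((q,R),(p,1))-\hat d((q,R),(q,1))\big]+\big[\hat d((p,R),(q,1))-\hat d((p,R),(p,1))\big]=a\,h_E(p,q).\tag{5.1}$$

**(V)** For each vertex $v$, where the edge forms $\ell$ and $\ell'$ vanish, there is a constant $\kappa$ such that

$$\lim d(v+tx,v+ty)=a\max(u,u')+\kappa(u+u').$$

Here $x,y$ are any vectors with $0<\ell(x)\le\ell(y)$ and $0<\ell'(x)\le\ell'(y)$, and $u=\log(\ell(y)/\ell(x))$, $u'=\log(\ell'(y)/\ell'(x))$.

**Theorem 5.1.** *Let $d$ be a chordal distance on a three-dimensional cone $Q$. If $d$ has boundary constant $a$ and $d^\vee$ has boundary constant $b$, then $d$ has type $(a,b)$.*

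*Proof.* In the first three steps we fix an edge $E$ with form $\ell$, and a point $o\in Q$ with $\ell(o)=1$. For $p\in E$ write $p_t=p+to$.

*Step 1. Busemann functions.* Define

$$B_p(x)=\lim\,[\,d(x,p_t)-d(o,p_t)\,].$$

The limit exists because the bracket does not increase as $t$ decreases, and is at least $-d(o,x)$. It depends only on the rays of $p$ and $x$. We have

$$B_p(x)\le d(x,y)+B_p(y),\quad\text{with equality if $y$ is between $x$ and $p$.}\tag{5.2}$$

The inequality follows from the triangle inequality, and it shows that $B_p$ is continuous. For the equality, scale $x$ so that $\ell(x)=1$. By (E), the distances in both directions between $p+tx$ and $p_t$ have the same limit as $d(p_t,p_t)$, namely $0$. Hence

$$B_p(x)-B_p(y)=\lim\,[\,d(x,p+tx)-d(y,p+tx)\,].$$

This equals $d(x,y)$, since $y$ is between $x$ and $p+tx$ for small $t$.

Now fix projectively distinct $p,q\in E$ and put $D=B_p-B_q$. By (5.2),

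$$D\text{ is nonincreasing along rays toward }p\text{ and nondecreasing along rays toward }q.\tag{5.3}$$

We claim also that

$$|D(x)-D(y)|\le a\,h_E(p,q)\qquad\text{for all }x,y\in Q.\tag{5.4}$$

Take $\ell(x)=\ell(y)=1$ and $R$ large. The point $z=q_t+(R-1)tx$ is between $x$ and $q_t$, so

$$d(x,p_t)-d(x,q_t)\le d(z,p_t)-d(z,q_t).$$

The right side tends to the first bracket in (5.1). In the same way the upper limit of $d(y,q_t)-d(y,p_t)$ is at most the second bracket. Adding gives $D(x)-D(y)\le a\,h_E(p,q)$, which proves (5.4).

*Step 2. The contribution of a vertex.* Number the edges cyclically $E_0=E,E_1,\dots,E_k$, with forms $\ell_0,\dots,\ell_k$. Let $v_i$ be the vertex between $E_i$ and $E_{i+1}$, with indices modulo $k+1$. Choose the orientation so that $v_0,p,q,v_k$ occur in that order on $\overline E$. For $1\le i\le k$ put $\theta_i=\log(\ell_i(p)/\ell_i(q))$. Since $\ell_1$ and $\ell_k$ vanish at the ends of $E$,

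$$h_E(p,q)=\theta_k-\theta_1 .\tag{5.5}$$

Let $U_i$ be the set of $x\in Q$ such that the rays from $p$ and from $q$ through $x$ both leave $Q$ through $E_i$. It is nonempty, since it contains the points of $Q$ close to any given point of $E_i$. We claim that for $1\le i<k$,

$$D(y)-D(x)\ge a(\theta_{i+1}-\theta_i)\qquad\text{for } x\in U_i,\ y\in U_{i+1}.\tag{5.6}$$

Put $v=v_i$. The chord from $v$ to $p$ strictly separates $x$ from $q$, so the segment from $x$ to $q$ crosses it at a point $z\in Q$. For small $t$ the point $z$ is between $v+tp$ and $p$. By (5.3), $D(x)\le D(z)\le D(v+tp)$. Similarly the chord from $v$ to $q$ strictly separates $y$ from $p$, and $D(y)\ge D(v+tq)$. So for small $t$,

$$D(y)-D(x)\ge[B_p(v+tq)-B_p(v+tp)]+[B_q(v+tp)-B_q(v+tq)].\tag{5.7}$$

Let $R\ge1$. The point $r=v+t(q+Rp)$ is between $v+tq$ and $p$. By (5.2), the first bracket in (5.7) is at least

$$d(v+tq,r)-d(v+tp,r).$$

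The second bracket has the same lower bound with $p$ and $q$ exchanged throughout. Condition (V) gives the limits of these four distances, and the terms in $\kappa$ cancel in their sum. We obtain

$$D(y)-D(x)\ge a\log\frac{(1+R\mu)(1+R\mu')}{(R+\mu')(R+\mu)},$$

where $\log\mu=\max(\theta_i,\theta_{i+1})$ and $\log\mu'=-\min(\theta_i,\theta_{i+1})$. As $R\to\infty$ the right side tends to $a|\theta_{i+1}-\theta_i|$. This proves (5.6).

*Step 3. The vertices exhaust the bound.* Choose any points $x_i\in U_i$, and sum (5.6) over consecutive pairs. By (5.5) the result is $D(x_k)-D(x_1)\ge a\,h_E(p,q)$. By (5.4), equality must then hold in every instance of (5.6). Since $k\ge2$, the function equal to $D-a\theta_i$ on $U_i$ is constant on $\bigcup_i U_i$.

For $x\in U_i$ the maxima defining $M(p/x)$ and $M(q/x)$ are both attained at $\ell_i$. Thus $\theta_i=\log M(p/x)-\log M(q/x)$. Put

$$C_p(x)=B_p(x)-a\log M(p/x).$$

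We have shown that $C_p-C_q$ is constant on $\bigcup_i U_i$.

Now fix $x,y\in Q$ and regard $C_p(x)-C_p(y)$ as a function of the projective point $p\in E$. It is continuous by (5.4). For all but finitely many $p$, the rays from $p$ through $x$ and $y$ avoid the vertices. For such $p$ we have $x,y\in\bigcup_i U_i$ whenever $q$ is near $p$, so the function is constant near $p$. It is therefore constant on $E$. In other words, up to an additive constant, $C_p$ is a function $C_E$ that depends only on $E$.

Let $e$ be as in (2.2), and let $y=x+p$ with $p\in E$. By (5.2) and (2.1),

$$d(x,y)=C_E(x)-C_E(y)+a\log M(y/x).$$

Also $M(x/y)=1=\ell(x)/\ell(y)$. With $f_E=b\log\ell-C_E$ we obtain

$$e(x,y)=f_E(y)-f_E(x)\quad\text{if the ray from $x$ through $y$ ends in }E.\tag{5.8}$$

Both sides change in the same way when $x$ or $y$ is rescaled, so (5.8) holds for all representatives.

*Step 4. Comparing the edges.* Apply Steps 1–3 to $d^\vee$, with $a$ and $b$ exchanged. For each edge $E'$ this gives a continuous function $g_{E'}$ on $Q$ such that

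$$e(x,y)=g_{E'}(y)-g_{E'}(x)\quad\text{if the ray from $y$ through $x$ ends in }E'.$$

Hence $f_E-g_{E'}$ is constant on each chord running from $E'$ to $E$.

We now work in a polygonal section of $Q$. If such a chord passes through $x$, then all nearby chords also run from $E'$ to $E$. Using two nearby directions, we see that $f_E-g_{E'}$ is constant near $x$.

Suppose $x$ is on no line joining two vertices, and rotate an oriented line about $x$ through a full turn. Its two ends never pass vertices at the same moment, so the pair $(E',E)$ changes one entry at a time. Every edge occurs as $E$. It follows that near $x$ all the functions $f_E$ differ by constants.

Their differences are thus continuous on the open polygon and locally constant off finitely many lines, hence constant. So (5.8) holds with a single function $f$ for a dense set of pairs, and by continuity for all pairs. $\square$

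**Theorem 5.2.** *Let $P$ be a polytope of dimension $n\ge2$, and let $d$ be a continuous metric on $\operatorname{Int}(P)$ that is additive along segments. Suppose that*

$$d(x_i,y_i)-h_P(x_i,y_i)\to0$$

*whenever $x_i$ tends to $\partial P$ and $h_P(x_i,y_i)$ stays bounded. Then $d=h_P$.*

*Proof.* Any two points lie in a plane section of $P$. Let $Q$ be its cone, so that $h_P$ restricts to $h_Q$.

By Lemma 2.1, the limit in (E) exists for $h_Q$, with $\hat d=h_{E\times\mathbf R_+}$. For large $R$ we have $\hat d((q,R),(p,1))=\log M(p/q)+\log R$, with $M$ computed in $E$. This gives (5.1) with $a=1$. Lemma 2.1 also gives (V), with $a=1$ and $\kappa=0$.

All these limits are finite, so by hypothesis $d$ has the same limits. By Theorem 5.1, $d$ has type $(1,1)$ on $Q$. Now use (2.4). $\square$

Theorem 5.2 is false for every strictly convex body $C$. Points at bounded Hilbert distance that approach $\partial C$ have Euclidean distance tending to zero. So the metric $h_C(x,y)+\|x-y\|$ satisfies the hypotheses.

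## 6. Classification of invariant systems

**Theorem 6.1.** *Let $d$ be an invariant system on a closed family of $n$-dimensional polytopes that contains a polytope other than a simplex. Then there are constants $a,b\ge0$ such that every $d_P$ has the form* (1.3). *If the $d_P$ are symmetric, then $d_P=c\,h_P$ for a single constant $c\geq0$.*

*Conversely, for all $a,b\ge0$ there is an invariant system of the form* (1.3) *on the family of all $n$-dimensional polytopes.*

The proof uses the following lemma, which says that the behavior on the simplex propagates to the whole family.

**Lemma 6.2.** *Let $d$ be an invariant system on any closed family $\mathcal K$ of cones of dimension $N\ge2$. If its function $\nu$ has the form* (4.1) *with $a,b\ge0$, then every $d_K$ has type $(a,b)$.*

*Proof of Theorem 6.1, assuming the lemma.* The first statement follows from Theorem 4.1 and Lemma 6.2. The second then follows from (2.4).

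For the converse we use the characteristic function

$$\varphi_K(x)=\int_{K^*}\exp(-\xi(x))\,d\xi,$$

where $K^*$ is the dual cone, see [V]. It is homogeneous of degree $-N$ and continuous in $(K,x)$. Linear isomorphisms change it by constant factors. Hence

$$a\log M(y/x)+b\log M(x/y)+\frac{a-b}{N}\log\frac{\varphi_K(y)}{\varphi_K(x)}$$

is scale invariant and satisfies (I) and (C). It is chordal by (2.1) and the inequality $M(z/x)\le M(z/y)M(y/x)$. $\square$

*Proof of Lemma 6.2.* We use induction on $N$. For $N=2$ every cone is an orthant, and (4.1) is the assertion. Let $N\ge3$.

The cones $G$ with $G\times\mathbf R_+\in\mathcal K$ form a closed family $\mathcal K'$ of dimension $N-1$. Lemma 3.1 gives a symmetric chordal distance $\sigma_G$ on each of them. By (3.2) these inherit (I) and (C), because one value of $t$ serves for all late terms of a convergent sequence $(G_i,p_i,q_i)$. So $\sigma$ is an invariant system on $\mathcal K'$.

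For $G=\mathbf R_+^{N-1}$, formulas (3.1) and (4.1) give

$$\beta(q,p)=a\max_i\log(p_i/q_i)+\kappa\sum_i\log(p_i/q_i).$$

Thus $\sigma=a\,h$ on the orthant. The induction hypothesis and (2.4) now yield

$$\sigma_G=a\,h_G\qquad\text{for all }G\in\mathcal K'.\tag{6.1}$$

Let $K\in\mathcal K$ be a cone in $V$. Call a three-dimensional subspace $L$ meeting $K$ *generic* if each linearly independent set of at most three facet forms of $K$ remains independent on $L$. Put $Q=K\cap L$. No nonzero point of a generic $L$ lies in a face of codimension three or more. The edges of $Q$ therefore lie in facets of $K$, and its vertices lie in faces of codimension two.

We check that the restriction of $d_K$ to $Q$ has boundary constant $a$. Let $E=G\cap L$ be an edge, where $G$ is a facet. By Lemma 2.1, $G\in\mathcal K'$, and the limit in (E) exists with $\hat d$ the restriction of $d_{G\times\mathbf R_+}$. By (3.1), for large $R$ the left side of (5.1) is $\sigma_G(p,q)$. By (6.1) this equals $a\,h_G(p,q)=a\,h_E(p,q)$. So (E) holds.

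At a vertex, Lemmas 2.1 and 3.3 show that the limit in (V) is $\nu(u,u',0,\dots,0)$. For $u,u'\ge0$ this is $a\max(u,u')+\kappa(u+u')$ by (4.1). So (V) holds.

The reversed system has the function $\nu(-u)$, which is (4.1) with $(a,b,\kappa)$ replaced by $(b,a,-\kappa)$. So the restriction of $d_K^\vee$ has boundary constant $b$.

The function $M$ of $Q$ is the restriction of that of $K$. By Theorem 5.1, identity (2.3) therefore holds for every triple in $K$ that spans a generic subspace. Such triples are dense, since the others lie in the zero set of a nonzero polynomial. By continuity (2.3) holds for all triples. $\square$

**Corollary 6.3.** *Let $n\ge2$. Assign to every convex body $C\subset\mathbf R^n$ a metric $d_C$ on its interior, so that* (A), (I) *and* (C) *hold for convex bodies. Then $d_C=c\,h_C$ for a single constant $c>0$.*

*Proof.* Theorem 6.1 gives this for polytopes. They are dense among convex bodies, and both sides are continuous in $C$. $\square$

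## 7. Metrics for projective scaling trajectories

Let $\mathcal P_{n,m}$ be the closed family of $n$-dimensional polytopes with at most $m$ vertices. The polar polytope $P^\circ_{\mathsf H}$ is the convex hull of the $m$ points $-\nabla\ell_j/\ell_j(0)$. So up to translation, $\mathcal P_{n,m}$ consists exactly of the polar polytopes of the sets of $m$ constraints considered in §1.

**Theorem 7.1.** *Let $n\ge2$ and $m\ge n+2$. Let $\delta$ assign a metric to the interior of each member of $\mathcal P_{n,m}$, so that* (A), (I) *and* (C) *hold. Then there is a constant $c>0$ such that*

$$\delta_{P^\circ_{\mathsf H}}(\psi_{\mathsf H}(x),\psi_{\mathsf H}(y))=c\,d_{\mathsf H}(x,y)$$

*for every set $\mathsf H$ of $m$ constraints with $P_{\mathsf H}$ bounded and $0$ strictly feasible.*

*Proof.* The family contains an iterated pyramid over a square, which has $n+2$ vertices. Apply Theorem 6.1. $\square$

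We close by examining the hypotheses. Let $\ell_1,\dots,\ell_k$ be the facet forms of a polytope $P$, put $u_j=\log(\ell_j(y)/\ell_j(x))$, and set

$$\delta_P(x,y)=\sum_{i<j}|u_i-u_j|.\tag{7.1}$$

This is a metric satisfying (I). It satisfies (A) because each ratio $\ell_i/\ell_j$ is monotone along a segment.

At the center of the square $[-1,1]^2$, the metric (7.1) gives the tangent vectors $(1,0)$ and $(1,1)$ the lengths $6$ and $8$. The Hilbert metric gives both the length $2$. So continuity in the polytope cannot be dropped.

On the family of simplices, (7.1) also satisfies (C). Its weights are $w_i=N+1-2i$, so for $n\ge3$ it is not a multiple of the Hilbert metric. In those dimensions Theorem 6.1 does need a polytope other than a simplex, and the bound $m\ge n+2$ in Theorem 7.1 is sharp.

Projective invariance cannot be weakened to affine invariance. The norm with unit ball $P-P$ gives an affinely invariant metric satisfying (A) and (C). Finally, the metric $\sqrt{h_P}$ satisfies (I) and (C), so (A) is needed as well.
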